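# The Limits of Unanimity in Iterated Belief Contraction

Claude

*Autonomous unpublished manuscript*

## Abstract

Order aggregation has been used to reduce iterated "parallel" contraction to "serial" contraction, and iterated serial contraction to revision. Both reductions respect unanimity: whatever would be believed in every aggregated state after one further change is believed in the aggregate after that change. We determine how far this principle extends to longer sequences, making no assumption about the structure of belief states. For parallel contraction, unanimity over three further contractions trivialises the basic AGM postulates: no belief set can exclude more than 19 worlds. Given full AGM, the intersective account of parallel contraction and two standard postulates of iterated contraction, two further contractions suffice for triviality. Unanimity for the Harper Identity over three further changes is inconsistent with AGM and the standard iteration postulates, in any language with at least three atoms. All three lengths are optimal. Finally, we construct a TeamQueue parallel contraction operator that respects unanimity along every sequence of *serial* changes, together with the standard postulates. Given these postulates and at least five atoms, any such operator needs states richer than total preorders and cannot aggregate by rational closure.

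## 1 Introduction

The theory of belief change recognises several operations, and much effort has gone into defining some of them in terms of others. For a single episode of change, two such definitions take the form of an intersection. The Harper Identity [Harper, 1976] obtains the result of contracting by $A$ by intersecting the prior beliefs with the result of revising by $\neg A$. The "intersective" account of parallel contraction [Spohn, 2010] obtains the result of contracting by a set of sentences by intersecting the results of contracting by its members.

Iteration makes matters harder. Booth & Chandler [2016; 2019] showed that the Harper Identity cannot, on pain of triviality, continue to hold after a further revision. They traced the problem to one of its two inclusions and retained the other, which says that a belief on which the component states agree is also held in the combined state. We call this inclusion *unanimity*. Their "TeamQueue" aggregators secure it for one further change. Chandler & Booth [2025a] then generalised these aggregators and obtained the same guarantee for parallel contraction. A companion paper treats parallel revision [Chandler and Booth, 2025b].

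This work constrains a contraction and the step immediately after it. Chandler & Booth point out that their construction can be repeated if belief states are total preorders, and that it would need adapting for richer states. That leaves open whether *any* notion of state, with *any* method of aggregation, preserves the guarantee as the sequence of changes grows longer.

We show that the answer is negative, and find the length at which the guarantee fails. The main result uses only basic single-step postulates. It involves no orderings, no revision and no other postulate of iterated change, and it also applies to belief bases. The table gives the greatest number of further changes over which unanimity can be required. The negative results assume a modest richness of beliefs or of language, specified in each theorem.

| Reduction | Background | Further changes | Greatest length |
|---|---|---|---|
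| Parallel to serial | AGM, intersective account | contractions | 2 (Theorems 1, 2) |
| Parallel to serial | the same, with the iteration postulates | contractions | 1 (Theorem 3) |
| Contraction to revision | AGM, iteration postulates | serial changes | 2 (Theorem 4) |
| Parallel to serial | AGM, intersective account, iteration postulates | serial changes | unbounded (Theorem 5) |

The paper is organised as follows. Section 2 recalls the postulates and the TeamQueue approach. Section 3 formulates unanimity for arbitrary sequences and relates it to earlier impossibility results. Sections 4 and 5 establish the limits for parallel contraction and for the Harper Identity. Section 6 gives the positive construction, and Section 7 closes with some open questions. Proofs are collected in the appendix.

## 2 Background on belief contraction

A *belief state* $\Psi$ is a primitive object that determines a deductively closed *belief set* $[\Psi]$ in a propositional language $L$. Unless we say otherwise, $L$ has finitely many atoms. We write $W$ for the set of worlds, $[\![A]\!]$ for the set of models of $A$, and $m(\Psi)$ for the set of models of $[\Psi]$.

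A *system* is a non-empty set of states closed under the operations being considered. These are revision $\Psi\ast A$, serial contraction $\Psi\div A$, and parallel contraction $\Psi\oslash S$ by a finite non-empty set $S=\{A_1,\dots,A_n\}$. Where $\oslash$ is present, $\Psi\div A$ is $\Psi\oslash\{A\}$. We set aside limiting cases by revising only by consistent sentences and contracting only by non-tautologies.

### 2.1 Single-step change

The following are among the basic AGM postulates [Alchourrón et al., 1985] and their parallel counterparts [Fuhrmann and Hansson, 1994; Chandler and Booth, 2025a]:

- $(\mathrm{K2}^{\oslash})$ $\quad[\Psi\oslash S]\subseteq[\Psi]$
- $(\mathrm{K3}^{\div})$ $\quad$If $A\notin[\Psi]$, then $[\Psi\div A]=[\Psi]$
- $(\mathrm{K4}^{\oslash})$ $\quad$If $A\in S$, then $A\notin[\Psi\oslash S]$
- $(\mathrm{K5}^{\div})$ $\quad$If $A\in[\Psi]$, then $[\Psi]\subseteq\mathrm{Cn}([\Psi\div A]\cup\{A\})$

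They are known as Inclusion, Vacuity, Success and Recovery.

The full AGM theory has a familiar representation by total preorders (TPOs); see [Darwiche and Pearl, 1997; Caridroit et al., 2017]. Accordingly, we call a system an *AGM system* if each state has a TPO $\preccurlyeq_\Psi$ on $W$ such that

$$m(\Psi)=\min(\preccurlyeq_\Psi,W),\qquad m(\Psi\div A)=m(\Psi)\cup\min(\preccurlyeq_\Psi,[\![\neg A]\!])$$

and, if revision is present, $m(\Psi\ast A)=\min(\preccurlyeq_\Psi,[\![A]\!])$. The two single-step reductions are:

- $(\mathrm{HI})$ $\quad[\Psi\div A]=[\Psi]\cap[\Psi\ast\neg A]$
- $(\mathrm{Int})$ $\quad[\Psi\oslash S]=\bigcap_{A\in S}[\Psi\div A]$

Every AGM system with revision satisfies $(\mathrm{HI})$.

### 2.2 Iterated serial change

The postulates of Darwiche & Pearl [1997] for revision and of Chopra et al. [2008] for contraction can be stated together. Let $\Psi'=\Psi\ast A$ and $Y=[\![A]\!]$, or let $\Psi'=\Psi\div A$ and $Y=[\![\neg A]\!]$.

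- $(\mathrm{C1})$ $\quad\preccurlyeq_{\Psi'}$ and $\preccurlyeq_\Psi$ agree on $Y$
- $(\mathrm{C2})$ $\quad\preccurlyeq_{\Psi'}$ and $\preccurlyeq_\Psi$ agree on $W\setminus Y$
- $(\mathrm{C3})$ $\quad$If $x\in Y$, $y\notin Y$ and $x\prec_\Psi y$, then $x\prec_{\Psi'}y$
- $(\mathrm{C4})$ $\quad$If $x\in Y$, $y\notin Y$ and $x\preccurlyeq_\Psi y$, then $x\preccurlyeq_{\Psi'}y$

We call these the *iteration postulates*. Two operators on TPOs that satisfy them will be needed. *Lexicographic revision* [Nayak, 1994] puts all of $Y$ below its complement and keeps the order within each. *Priority contraction* [Nayak et al., 2006] by $A$ takes the lexicographic revision by $\neg A$ and moves the worlds of $m(\Psi)$ into its lowest class.

### 2.3 TeamQueue aggregation

A *TeamQueue aggregator* $\oplus$ builds a TPO from a tuple of TPOs, one class at a time. At each stage it selects some of the inputs and takes the union of their minimal worlds among those not yet placed. The result preserves every strict or weak comparison on which all inputs agree. The *synchronous* aggregator $\oplus_{\mathrm{STQ}}$ always selects every input. It yields the rational closure of the conditional beliefs common to the inputs [Chandler and Booth, 2025a, Section 4].

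A *TeamQueue parallel contraction operator* on an AGM system satisfies

$$\preccurlyeq_{\Psi\oslash S}\;=\;\oplus\langle\preccurlyeq_{\Psi\div A_1},\dots,\preccurlyeq_{\Psi\div A_n}\rangle$$

for some such $\oplus$. It satisfies $(\mathrm{Int})$ if all inputs are selected at the first stage. Booth & Chandler's extension of $(\mathrm{HI})$ likewise obtains $\preccurlyeq_{\Psi\div A}$ by aggregating $\preccurlyeq_\Psi$ and $\preccurlyeq_{\Psi\ast\neg A}$.

## 3 Unanimity beyond the second step

A *continuation* $\sigma$ is a finite, possibly empty, sequence of operations with specified inputs. We write $\Psi\sigma$ for the result of applying them to $\Psi$ from left to right. A continuation is *serial* if it consists of revisions and serial contractions. Our two principles are:

- $(\mathrm{Un}^{\oslash})$ $\quad\bigcap_{A\in S}[(\Psi\div A)\sigma]\subseteq[(\Psi\oslash S)\sigma]$
- $(\mathrm{Un}^{\div})$ $\quad[\Psi\sigma]\cap[(\Psi\ast\neg A)\sigma]\subseteq[(\Psi\div A)\sigma]$

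Both are understood to range over all states and inputs. We write $(\mathrm{Un}^{\oslash}_k)$ for the first, restricted to continuations of at most $k$ contractions, serial or parallel. We write $(\mathrm{Un}^{\div}_k)$ for the second, restricted to serial continuations of length at most $k$.

When $\sigma$ is a single revision, these are the principle $(\mathrm{UB})$ of [Chandler and Booth, 2025a] and the principle $(\mathrm{LB})$ of [Booth and Chandler, 2016]. Their motivation makes no reference to the length of $\sigma$. If I would end up believing $C$ whichever member of $S$ I had retracted, then no member of $S$ seems to give me a reason to end up without $C$.

Earlier impossibility results concern different principles. Gärdenfors [1986] shows that the Ramsey Test conflicts with preservation for belief sets that contain conditionals. The closest result, Proposition 2 of [Booth and Chandler, 2016], concerns the *converse* of $(\mathrm{Un}^{\div})$. The Arrow-style theorem for merging epistemic states of Mata Díaz & Pino Pérez [2017] relies on an independence condition. For probabilities, there are dictatorship theorems that require pooling to commute with updating [Genest, 1984; Yang, 2024]. We require neither independence nor commutation. Our triviality theorems do not even assume that the combined state is a function of the component states.

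## 4 Unanimity and parallel contraction

### 4.1 The basic postulates

The source of the difficulty can be seen in a small case.

**Example 1.** I believe of eight unconnected suspects that each is guilty. Four of these beliefs, $p_1,\dots,p_4$, are firm. The others, $q_1,\dots,q_4$, are tentative. I contract first by $\{p_1,p_2\}$, then by $\{p_3,p_4\}$, then by the set of the four conjunctions $p_i\wedge q_i$, and finally by $q_1\wedge q_2\wedge q_3\wedge q_4$.

Had the first contraction been by $p_2$ alone, I would have kept $p_1$ and given up $q_1$ at the third step. The last step would then have been idle. Had it been by $p_1$ alone, I would have given up $q_2$ instead. Either way I would have kept $q_3$ and $q_4$, so unanimity about the first step protects them. In the same way, unanimity about the second step protects $q_1$ and $q_2$. But the last step requires me to give up one of the four.

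The example assumes that $q_i$ remains less firm than $p_i$ throughout, and one might hope to escape by letting firmness shift between steps. We show that no such policy works once the agent has enough unconnected beliefs.

**Definition 1.** A finite set $\Gamma\subseteq[\Psi]$ of non-tautologies is *separable in* $\Psi$ if the following holds for every state $\Theta$ obtained from $\Psi$ by zero or more contractions by sets of conjunctions of members of $\Gamma$: whenever $\varnothing\neq\Delta\subseteq\Gamma$, every member of $\Gamma\setminus\Delta$ that is in $[\Theta]$ is in $[\Theta\div\bigwedge\Delta]$.

In other words, retracting a conjunction of some of these beliefs leaves the others alone.

**Theorem 1.** *In a system satisfying $(\mathrm{K2}^{\oslash})$, $(\mathrm{K3}^{\div})$, $(\mathrm{K4}^{\oslash})$ and $(\mathrm{Un}^{\oslash}_3)$, no state has a separable set of 20 beliefs. This holds whether $L$ has finitely or infinitely many atoms.*

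Each of the four hypothetical histories in Example 1 is missing one of the $p_i$, and could avoid trouble only by guessing which belief that is. The proof borrows the standard counting argument from hat guessing games (see [Butler et al., 2008]) to make all four guesses wrong at once.

Recovery supplies separable sets in abundance, so we obtain:

**Corollary 1.** *Add $(\mathrm{K5}^{\div})$ to the assumptions of Theorem 1. If $L$ has finitely many atoms, then every belief set excludes at most 19 worlds. In particular, with six or more atoms, no atom is ever believed. If $L$ has infinitely many atoms, then only tautologies are ever believed.*

Moving to belief bases does not help. Suppose that contraction only deletes sentences from a base, and that serial contraction only deletes members of minimal subsets that imply its input. This is true of kernel contraction and of partial meet base contraction [Hansson, 1994]. A base consisting of 20 distinct atoms is then separable, and Theorem 1 applies.

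Neither Vacuity nor separability can be omitted from the theorem.

- If Vacuity is dropped, fix one TPO and let contraction by $S$ always add to $m(\Psi)$ the minimal countermodels of each member of $S$. The other three postulates of Section 2.1 hold, as does every $(\mathrm{Un}^{\oslash}_k)$.
- If separability is dropped, use severe withdrawal [Rott and Pagnucco, 1999] along a fixed system of spheres. Then $\Psi\oslash S$ can be taken to be the most drastic of the states $\Psi\div A_i$, and unanimity is immediate.

Nor can the length be reduced, even if we ask for full AGM:

**Theorem 2.** *For every finitely generated $L$, there is an AGM system of contraction that satisfies $(\mathrm{Int})$ and $(\mathrm{Un}^{\oslash}_2)$, and in which every TPO is the ordering of some state.*

### 4.2 The iteration postulates

Once the first two iteration postulates are added, triviality arrives a step earlier.

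**Theorem 3.** *In an AGM system that satisfies $(\mathrm{Int})$ and $(\mathrm{Un}^{\oslash}_2)$, and in which $\div$ satisfies $(\mathrm{C1})$ and $(\mathrm{C2})$, every belief set excludes at most 8 worlds.*

Every TeamQueue operator with $(\mathrm{Int})$ satisfies $(\mathrm{Un}^{\oslash}_1)$, by Chandler & Booth's $(\mathrm{UB})$ and Lemma 1 of the appendix. So their two-step guarantee cannot be lengthened under their assumptions, either by a different aggregator or by richer states.

## 5 Unanimity and the Harper Identity

The proof of Theorem 1 exploits the fact that $\Psi\div A_1$ does not depend on $A_2$. In the Harper Identity, by contrast, the state $\Psi\ast\neg A$ has access to everything on which $\Psi\div A$ depends. Nevertheless, this reduction also has a limit.

**Theorem 4.** *(a) If $L$ has at least three atoms, no AGM system in which both $\ast$ and $\div$ satisfy $(\mathrm{C1})$ and $(\mathrm{C2})$ satisfies $(\mathrm{Un}^{\div}_3)$.*

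*(b) For every finitely generated $L$, lexicographic revision and priority contraction form an AGM system that satisfies $(\mathrm{C1})$–$(\mathrm{C4})$ for both operations, as well as $(\mathrm{Un}^{\div}_2)$.*

Part (a) needs no assumption about which states exist. Under its hypotheses, the half of the iterated Harper Identity that survived Booth & Chandler's triviality result fails two steps later.

## 6 Unanimity along serial continuations

### 6.1 Construction

Theorems 1 and 3 both apply unanimity to a continuation that contains another parallel contraction. This feature is essential.

**Theorem 5.** *For every finitely generated $L$, there is an AGM system with operations $\ast$, $\div$ and $\oslash$ such that:*

1. *every TPO is the ordering of some state;*
2. *$\ast$ and $\div$ satisfy $(\mathrm{C1})$–$(\mathrm{C4})$;*
3. *$\oslash$ is a TeamQueue parallel contraction operator satisfying $(\mathrm{Int})$;*
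4. *$(\mathrm{Un}^{\oslash})$ holds for every serial continuation.*

The construction associates with each serial continuation $\sigma$ a coarse TPO $B_\sigma$, which is the ordering that an initially ignorant agent has after $\sigma$. Every state is required to refine $B_\sigma$ after undergoing $\sigma$. States that undergo the same changes can then disagree only inside the classes of $B_\sigma$.

Inside each class, the aggregate puts first certain worlds that some input ranks first there, and otherwise follows one favoured input. At the outset there is just one class, and this is the $n$-ary form of the biased aggregator that Booth & Chandler [2016] use to obtain priority contraction.

The theorem also yields a guarantee for sequences with any number of parallel contractions. Call $\tau$ a *resolution* of $\sigma$ if it is obtained by replacing each parallel contraction with a serial contraction by one member of its input.

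**Corollary 2.** *In the system of Theorem 5, for every state $\Psi$ and every continuation $\sigma$, a sentence that is in $[\Psi\tau]$ for all resolutions $\tau$ of $\sigma$ is in $[\Psi\sigma]$.*

So one can consistently keep every belief that survives however *all* the parallel contractions are resolved. By Corollary 1, one cannot in general keep every belief that survives however *some one* of them is resolved.

### 6.2 Further properties

The states in this construction are richer than TPOs, and its aggregator has a favourite. Both features are necessary. Call $\oplus$ *impartial* if, for all TPOs $\preccurlyeq_1,\preccurlyeq_2$ and every permutation $\pi$ of $W$,

$$\oplus\langle\pi(\preccurlyeq_2),\pi(\preccurlyeq_1)\rangle=\pi(\oplus\langle\preccurlyeq_1,\preccurlyeq_2\rangle).$$

Both $\oplus_{\mathrm{STQ}}$ and the MinRank aggregator of [Chandler and Booth, 2025a] are impartial.

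**Proposition 1.** *Let $L$ have at least five atoms. Consider an AGM system in which $\ast$ and $\div$ satisfy $(\mathrm{C1})$ and $(\mathrm{C2})$, and $\oslash$ is a TeamQueue operator, with aggregator $\oplus$, that satisfies $(\mathrm{Int})$. If $(\mathrm{Un}^{\oslash})$ holds for every serial continuation, then (a) two distinct states have the same TPO, and (b) $\oplus$ is not impartial.*

Part (a) adds to the case made in [Booth and Chandler, 2017] against identifying states with TPOs. Part (b) shows that, under these assumptions, aggregation by rational closure is incompatible with lasting unanimity.

## 7 Concluding comments

Unanimity is a baseline requirement in both of the reductions that TeamQueue aggregation was designed to support. We have shown that, under the stated postulates, it cannot be required along all sequences of changes in either case, and we have found the exact length at which it fails.

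For parallel contraction, the conflict is with Inclusion, Vacuity and Success, in any agent with 20 separable beliefs. Anyone who accepts these must restrict unanimity. Theorem 5 shows that the restriction to serial continuations is consistent with the standard theory, and Proposition 1 identifies two of its costs.

Several questions remain. We do not know whether $(\mathrm{Un}^{\div})$ can hold for all serial continuations if the iteration postulates are dropped. We have not tried to optimise the numbers of beliefs and worlds in Theorems 1 and 3. It would also be useful to characterise all the systems that have the properties listed in Theorem 5.

## References

- C. Alchourrón, P. Gärdenfors and D. Makinson (1985). On the logic of theory change: partial meet contraction and revision functions. *Journal of Symbolic Logic* 50.
- R. Booth and J. Chandler (2016). Extending the Harper Identity to iterated belief change. *Proc. IJCAI 2016*. arXiv:1604.05419.
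- R. Booth and J. Chandler (2017). The irreducibility of iterated to single revision. *Journal of Philosophical Logic* 46.
- R. Booth and J. Chandler (2019). From iterated revision to iterated contraction: extending the Harper Identity. *Artificial Intelligence* 277.
- S. Butler, M. Hajiaghayi, R. Kleinberg and T. Leighton (2008). Hat guessing games. *SIAM Journal on Discrete Mathematics* 22.
- T. Caridroit, S. Konieczny and P. Marquis (2017). Contraction in propositional logic. *International Journal of Approximate Reasoning* 80.
- J. Chandler and R. Booth (2025a). Parallel belief contraction via order aggregation. arXiv:2501.13295.
- J. Chandler and R. Booth (2025b). Parallel belief revision via order aggregation. arXiv:2505.13914.
- S. Chopra, A. Ghose, T. Meyer and K.-S. Wong (2008). Iterated belief change and the Recovery axiom. *Journal of Philosophical Logic* 37.
- A. Darwiche and J. Pearl (1997). On the logic of iterated belief revision. *Artificial Intelligence* 89.
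- A. Fuhrmann and S. O. Hansson (1994). A survey of multiple contractions. *Journal of Logic, Language and Information* 3.
- P. Gärdenfors (1986). Belief revisions and the Ramsey test for conditionals. *Philosophical Review* 95.
- C. Genest (1984). A conflict between two axioms for combining subjective distributions. *Journal of the Royal Statistical Society B* 46.
- S. O. Hansson (1994). Kernel contraction. *Journal of Symbolic Logic* 59.
- W. Harper (1976). Rational conceptual change. *PSA 1976*, vol. 2.
- A. Mata Díaz and R. Pino Pérez (2017). Impossibility in belief merging. *Artificial Intelligence* 251.
- A. Nayak (1994). Iterated belief change based on epistemic entrenchment. *Erkenntnis* 41.
- A. Nayak, R. Goebel, M. Orgun and T. Pham (2006). Taking Levi Identity seriously: a plea for iterated belief contraction. *Proc. KSEM 2006*.
- H. Rott and M. Pagnucco (1999). Severe withdrawal (and recovery). *Journal of Philosophical Logic* 28.
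- W. Spohn (2010). Multiple contraction revisited. In *EPSA Epistemology and Methodology of Science*. Springer.
- Y. Yang (2024). (Non-)commutative aggregation. arXiv:2407.14959.

## Appendix: proofs

### Proof of Theorem 1

Suppose that $\Gamma$ is separable in $\Psi$ and $|\Gamma|=20$. Let $\ell(\Theta)=\Gamma\setminus[\Theta]$ be the set of members of $\Gamma$ lost in $\Theta$. Let $\Theta$ be as in Definition 1, and let $V$ be a set of conjunctions $\bigwedge\Delta$ with $\varnothing\ne\Delta\subseteq\Gamma$. Then:

1. $\ell(\Theta)\subseteq\ell(\Theta\oslash V)$, by Inclusion.
2. $\ell(\Theta\oslash V)$ meets each of the sets $\Delta$, by Success and deductive closure.
3. Every member of $\ell(\Theta\oslash V)\setminus\ell(\Theta)$ lies in one of the sets $\Delta$ that is disjoint from $\ell(\Theta)$.

For (3), unanimity for the empty continuation shows that the sentence is lost in some $\Theta\div\bigwedge\Delta$. Separability puts it in $\Delta$. If $\Delta$ met $\ell(\Theta)$, then $\bigwedge\Delta\notin[\Theta]$, and by Vacuity nothing new would be lost.

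Partition $\Gamma$ into sets $P_1,\dots,P_4$ of size five, and fix $R=\{\bigwedge P_1,\dots,\bigwedge P_4\}$. For each $p=(p_1,\dots,p_4)\in P_1\times\dots\times P_4$, put $S=\{p_1,p_2\}$, $T=\{p_3,p_4\}$ and

$$\Theta_1=(\Psi\div p_2)\oslash T,\qquad\Theta_2=(\Psi\div p_1)\oslash T,$$
$$\Theta_3=(\Psi\oslash S)\div p_4,\qquad\Theta_4=(\Psi\oslash S)\div p_3.$$

By (1)–(3), $\ell(\Theta_i)=\{p_j\mid j\neq i\}$, and

$$\ell(\Theta_i\oslash R)=\{p_j\mid j\ne i\}\cup N_i\quad\text{for some non-empty }N_i\subseteq P_i.$$

The state $\Theta_i$ does not depend on $p_i$, so neither does $N_i$. Hence $N_i=\{p_i\}$ for at most $5^3$ tuples $p$. Since $4\cdot5^3<5^4$, we can fix $p$ with $N_i\neq\{p_i\}$ for every $i$.

Choose $q_i\in N_i\setminus\{p_i\}$ and let $Q=\{q_1,\dots,q_4\}$. Then $\ell(\Theta_i\oslash R)\cap Q=\{q_i\}$. By (1) and (3), it follows that

$$\ell\big((\Theta_i\oslash R)\div\textstyle\bigwedge Q\big)\cap Q=\{q_i\}.$$

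Let $\Omega=(((\Psi\oslash S)\oslash T)\oslash R)\div\bigwedge Q$. Apply $(\mathrm{Un}^{\oslash}_3)$ to the contraction of $\Psi$ by $S$. The cases $i=1,2$ of the last equation give $q_3,q_4\in[\Omega]$. Now apply it to the contraction of $\Psi\oslash S$ by $T$. The cases $i=3,4$ give $q_1,q_2\in[\Omega]$. So $\bigwedge Q\in[\Omega]$, contradicting Success. $\square$

### Proof of Corollary 1

Let $\Gamma\subseteq[\Psi]$ be a finite set of non-tautologies whose negations are pairwise inconsistent. We claim that $\Gamma$ is separable. Take $B\in(\Gamma\setminus\Delta)\cap[\Theta]$. If $\bigwedge\Delta\notin[\Theta]$, then Vacuity retains $B$. Otherwise Recovery gives $\bigwedge\Delta\to B\in[\Theta\div\bigwedge\Delta]$. This sentence is equivalent to $B$, because $\neg B$ entails $\bigwedge\Delta$.

If $[\Psi]$ excludes 20 worlds of a finitely generated language, take for each of them a sentence false at that world alone. These form such a set $\Gamma$, contradicting Theorem 1. With six or more atoms, an atom excludes at least 32 worlds.

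If there are infinitely many atoms and $C\in[\Psi]$ is not a tautology, take the atoms of $C$ and five more. At least 32 valuations of these atoms falsify $C$. The negations of the descriptions of 20 of them again form such a set. $\square$

### Notation and lemmas

From now on we work in AGM systems and use non-empty sets of worlds as inputs. We write $\Psi\ast X$ for revision by a fixed sentence whose set of *models* is $X$, and $\Psi\triangleright X$ for contraction by a fixed sentence whose set of *countermodels* is $X$. For a family $\mathcal X$ of such sets, $\Psi\triangleright\mathcal X$ is the corresponding parallel contraction. Operations associate to the left. We abbreviate $\min(\preccurlyeq_\Psi,Z)$ to $\min(\Psi,Z)$. Under $(\mathrm{Int})$,

$$m(\Psi\triangleright\mathcal X)=m(\Psi)\cup\bigcup_{X\in\mathcal X}\min(\Psi,X).$$

A serial step with input $X$ *splits* a set if $X$ contains some but not all of its members. Postulates $(\mathrm{C1})$ and $(\mathrm{C2})$ say that a step leaves the order unchanged on any set that it does not split.

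Say that $\Phi$ is *covered* by $\Theta_1,\dots,\Theta_n$ if $\min(\Phi,Z)\subseteq\bigcup_i\min(\Theta_i,Z)$ for every $Z\subseteq W$. This is Chandler & Booth's semantic form of $(\mathrm{UB})$, and we apply the term to TPOs as well as states. Note that $\bigcap_i[\Theta_i]\subseteq[\Phi]$ is equivalent to $m(\Phi)\subseteq\bigcup_i m(\Theta_i)$.

**Lemma 1.** *Assume $(\mathrm{Int})$ if $\oslash$ is present. If $\Phi$ is covered by the $\Theta_i$, then $m(\Phi\sigma)\subseteq\bigcup_i m(\Theta_i\sigma)$ for all $\sigma$ of length at most one. Conversely, if this inclusion holds whenever $\sigma$ is one serial contraction, then $\Phi$ is covered by the $\Theta_i$.*

**Proof.** For such $\sigma$, the set $m(\Phi\sigma)$ is a union of sets $\min(\Phi,Z)$, where the sets $Z$ depend only on $\sigma$. This gives the first claim. For the second, let $v\in\min(\Phi,Z)$. Then $v\in m(\Phi\triangleright Z)$, so $v\in m(\Theta_i)\cup\min(\Theta_i,Z)$ for some $i$. As $v\in Z$, either case gives $v\in\min(\Theta_i,Z)$. $\square$

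Thus unanimity for up to $k+1$ further steps amounts to covering after up to $k$ further steps.

**Lemma 2.**

*(a) If $\Phi$ is covered by the $\Theta_i$ and $x\prec_{\Theta_i}y$ for all $i$, then $x\prec_\Phi y$.*

*(b) Let $\Phi$ be covered by two states. If $p\prec v$ in one of them, $q\prec v$ in the other, and $v\preccurlyeq_\Phi q$, then $p\prec_\Phi v$.*

*(c) Suppose that $m(\Phi)\subseteq\bigcup_i m(\Theta_i)$ and that, outside $m(\Phi)$, the order $\preccurlyeq_\Phi$ agrees with a TPO covered by the $\Theta_i$. Then $\Phi$ is covered by the $\Theta_i$.*

**Proof.** For (a), take $Z=\{x,y\}$. For (b), $v$ is minimal in $\{p,q,v\}$ for neither covering state, so $p\prec_\Phi v$ or $q\prec_\Phi v$. The latter is excluded. For (c), if $Z$ meets $m(\Phi)$, then $\min(\Phi,Z)=Z\cap m(\Phi)$, and each member of this set lies in some $Z\cap m(\Theta_i)\subseteq\min(\Theta_i,Z)$. Otherwise, use the agreement. $\square$

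**Lemma 3.** *If $\ast$ and $\div$ satisfy $(\mathrm{C2})$, then every TPO is the ordering of some state.*

**Proof.** Start from any state and treat the classes of the desired TPO from highest to lowest. For a class $\{x_1,\dots,x_r\}$, apply $\ast\{x_1\}\triangleright\{x_2\}\cdots\triangleright\{x_r\}$. This makes it the lowest class and leaves unchanged the order on the worlds treated earlier. $\square$

### Proof of Theorem 2

A state consists of an initial TPO and a *history* $h$, which is a finite sequence of non-empty families of non-empty sets of worlds. Contraction by $S$ appends the family $\{[\![\neg A]\!]\mid A\in S\}$. We suppress the initial TPO and write $Y$ for the entry $\{Y\}$.

The ordering of $h$ is induced by a function $r_h:W\to\mathbb N$ with minimum $0$, defined as follows.

- For the empty history, take any such function that induces the initial TPO.
- If $|\mathcal Y|\ge2$, put $r_{g\mathcal Y}=\min_{Y\in\mathcal Y}r_{gY}$.
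- Put $r_{gY}(v)=0$ for $v\in m(g)\cup\min(g,Y)$. For other $v$, put $r_{gY}(v)=1+\min_{X\in\mathcal X}r_{fXY}(v)$ if $g=f\mathcal X$ with $|\mathcal X|\geq2$, and $r_{gY}(v)=1$ otherwise.

Each clause refers only to shorter histories, or to histories of the same length with fewer non-singleton entries. So the recursion is well founded. By construction, the result is an AGM system that satisfies $(\mathrm{Int})$ and realises every TPO.

Unanimity is trivial for a singleton family, so let $|\mathcal X|\geq2$. A pointwise minimum of functions is covered by those functions: if $v$ minimises it on $Z$, then $v$ also minimises on $Z$ any of the functions that attains the pointwise minimum at $v$. Hence $f\mathcal X$ is covered by the states $fX$, for $X\in\mathcal X$.

By Lemma 1, $m(f\mathcal X\mathcal Y)\subseteq\bigcup_X m(fX\mathcal Y)$ for every $\mathcal Y$. For $v\notin m(f\mathcal X\mathcal Y)$, we have

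$$r_{f\mathcal X\mathcal Y}(v)=1+\min_{Y\in\mathcal Y}\min_{X\in\mathcal X}r_{fXY}(v)=1+\min_{X\in\mathcal X}r_{fX\mathcal Y}(v).$$

So, by Lemma 2(c), $f\mathcal X\mathcal Y$ is covered by the states $fX\mathcal Y$. Lemma 1 now gives $(\mathrm{Un}^{\oslash}_2)$. $\square$

### Proof of Theorem 3

By Lemmas 1 and 2(a), we have the following rule.

> $(\dagger)$ If $m(\Psi\triangleright X\triangleright\mathcal Y)$ contains $x$ but not $y$ for every $X\in\mathcal X$, then $x\prec y$ in $\Psi\triangleright\mathcal X\triangleright\mathcal Y$.

Suppose that nine worlds lie outside $m(\Psi_0)$.

*Step 1.* List the nine in non-decreasing order for $\Psi_0$, and call the last two $a,b$. Put $\Psi_1=\Psi_0\triangleright\{\{a\},\{b\}\}$, so that $m(\Psi_1)=m(\Psi_0)\cup\{a,b\}$. List the other seven in non-decreasing order for $\Psi_1$. Call the first two $x_1,x_2$, and let $T$ consist of the remaining five.

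*Step 2.* Put $\mathcal T=\{\{a,t\},\{b,t\}\mid t\in T\}$ and $\Psi_2=\Psi_1\triangleright\mathcal T$. Every member of $\mathcal T$ meets $m(\Psi_1)$, so $m(\Psi_2)=m(\Psi_1)$.

In $\Psi_0\triangleright\{a\}$ we have $t\preccurlyeq b$ for every $t\in T$, by $(\mathrm{C2})$. So $m(\Psi_0\triangleright\{a\}\triangleright\mathcal T)$ includes $T$. It contains neither $x_j$. The same holds with $b$ in place of $a$. By $(\dagger)$,

$$t\prec_{\Psi_2}x_j\qquad(t\in T,\ j=1,2).$$

*Step 3.* Write $T=\{w,a_1,b_1,a_2,b_2\}$, where $w\in\min(\Psi_2,T)$. Put $\mathcal U=\{\{a_j,x_j\},\{b_j,x_j\}\mid j=1,2\}$ and $\Psi_3=\Psi_2\triangleright\mathcal U$.

Take $X\in\mathcal T$ and $j\in\{1,2\}$. The set $X$ omits $x_j$ and at least one world $c\in\{a_j,b_j\}$. By Step 1 and $(\mathrm{C2})$, $x_j\preccurlyeq c$ in $\Psi_1\triangleright X$. Hence $m(\Psi_1\triangleright X\triangleright\mathcal U)$ contains $x_j$. It does not contain $w$, since $m(\Psi_1\triangleright X)=m(\Psi_1)$ and no member of $\mathcal U$ contains $w$. By $(\dagger)$,

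$$x_j\prec_{\Psi_3}w\qquad(j=1,2).$$

*Step 4.* Put $G_j=\{a_j,b_j,x_j,w\}$, $\mathcal G=\{G_1,G_2\}$ and $\Psi_4=\Psi_3\triangleright\mathcal G$.

Take $X=\{c,x_j\}\in\mathcal U$. By Step 2, $m(\Psi_2\triangleright X)=m(\Psi_1)\cup\{c\}$, so $c$ is the only minimal member of $G_j$ in $\Psi_2\triangleright X$. The set $G_{3-j}$ is disjoint from $X$ and so is ordered as in $\Psi_2$. Thus $w$ is minimal in it and $x_{3-j}$ is not. It follows that $m(\Psi_2\triangleright X\triangleright\mathcal G)$ contains $w$ but neither $x_1$ nor $x_2$. By $(\dagger)$, $w$ is minimal in $\{w,x_1,x_2\}$ for $\Psi_4$.

However, Step 3 and $(\mathrm{C1})$ give $x_j\prec w$ in $\Psi_3\triangleright G_j$. So $w$ is minimal in that set for neither $\Psi_3\triangleright G_1$ nor $\Psi_3\triangleright G_2$. By Lemma 1, these two states cover $\Psi_4$. This is a contradiction. $\square$

### Proof of Theorem 4

**(a)** Suppose that there is such a system. By Lemma 1, the state $(\Psi\triangleright X)\sigma$ is covered by $\Psi\sigma$ and $(\Psi\ast X)\sigma$ whenever $\sigma$ has length at most two. Each application of Lemma 2(b) below is to a triple of this form.

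Take eight distinct worlds $z,z',u,u',a,t_1,t_2,t_3$, and put $T=\{t_1,t_2,t_3\}$ and $V=\{z',u',a\}$. By Lemma 3, some state $\Psi_0$ has as its three lowest classes

$$\{z,u\}\prec T\prec V.$$

*Stage 1.* In $\Psi_0\triangleright V$ we have $z\sim z'$ and $u\sim u'$. In $\Psi_0\ast V$ we have $z'\prec z$ and $u'\prec u$. Put $Z=\{z,z'\}$ and $X=T\cup\{a\}$. Neither set splits $\{z,z'\}$ or $\{u,u'\}$, so these comparisons survive steps with inputs $Z$ and $X$. Moreover,

$$m(\Psi_0\ast Z\ast X)=T,\qquad m(\Psi_0\ast Z\triangleright X)=T\cup\{z\}.$$

Let $\Psi_1=\Psi_0\triangleright V\ast Z$ and $t\in T$. Lemma 2(b) with $(p,q,v)=(t,z',z)$ gives $t\prec z$ in $\Psi_1\ast X$. With $(p,q,v)=(t,u',u)$ it gives $t\prec u$ in $\Psi_1\triangleright X$. Together with $(\mathrm{C1})$ and $(\mathrm{C2})$, this determines the following orders on the seven named worlds other than $u'$:

$$\begin{aligned}
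\Psi_1&:\quad\{z,z'\}\prec\{a,u\}\prec T\\
\Psi_1\ast X&:\quad a\prec T\prec\{z,z'\}\prec u\\
\Psi_1\triangleright X&:\quad\{z,z',a\}\prec T\prec u
\end{aligned}$$

*Stage 2.* Put $P=\{z,t_1\}$ and $Y=\{a,t_2,u\}$. Steps with these inputs split none of $P$, $Y$ and $\{z',t_3\}$. Let $\Psi_2=\Psi_1\triangleright X\ast P$. Then $m(\Psi_2)=\{z\}$, and $a\sim z'\prec t_2\prec u$ in $\Psi_2$.

The state $\Psi_2\triangleright Y$ is covered by

$$\Theta=\Psi_1\ast P\triangleright Y\quad\text{and}\quad\Theta'=\Psi_1\ast X\ast P\triangleright Y,$$

where $m(\Theta)=\{z,a,u\}$ and $m(\Theta')=\{t_1,a\}$. We apply Lemma 2(b) twice.

- We have $t_1\prec_{\Theta'}t_2$ and $u\prec_\Theta t_2$, while $t_2\prec u$ in $\Psi_2\triangleright Y$. So $t_1\prec t_2$ in $\Psi_2\triangleright Y$.
- We have $u\prec_\Theta z'$ and $t_3\prec_{\Theta'}z'$, while $z'\prec t_3$ in $\Psi_2\triangleright Y$. So $u\prec z'$ in $\Psi_2\triangleright Y$.

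Next, $\Psi_2\ast Y$ is covered by $\Psi_1\ast P\ast Y$ and $\Psi_1\ast X\ast P\ast Y$. The first has lowest class $\{a,u\}$, so $u\prec z$ there. In the second, $t_1\prec z$. Since $z\prec t_1$ in $\Psi_2\ast Y$, Lemma 2(b) gives $u\prec z$ in $\Psi_2\ast Y$. We have obtained:

$$\begin{aligned}
\Psi_2\triangleright Y&:\quad\{z,a\}\prec t_1\prec t_2\prec u\prec z'\\
\Psi_2\ast Y&:\quad a\prec t_2\prec u\prec z\prec t_1
\end{aligned}$$

*Stage 3.* The sets $G=\{z,t_1,u\}$ and $H=\{a,t_2,z'\}$ are disjoint, so neither is split by a step of $\sigma=\triangleright G\triangleright H$. Hence

$$m(\Psi_2\sigma)=\{z,a,z'\},\qquad m((\Psi_2\ast Y)\sigma)=\{a,u\}.$$

On $\{t_1,t_2,u,z'\}$, these two states have minimal sets $\{z'\}$ and $\{u\}$. But in $(\Psi_2\triangleright Y)\sigma$ we still have $t_1\prec u$ and $t_2\prec z'$, so neither $u$ nor $z'$ is minimal there. This contradicts covering.

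**(b)** Both operators satisfy the AGM conditions by definition. Lexicographic revision plainly satisfies $(\mathrm{C1})$–$(\mathrm{C4})$. Priority contraction is obtained from it by a TeamQueue aggregator, and so inherits these postulates [Booth and Chandler, 2016, Proposition 7 and Section 6].

Let $\Phi=\Psi\triangleright X$ and $\Theta=\Psi\ast X$. By Lemma 1, it suffices to show that $\Phi\sigma$ is covered by $\Psi\sigma$ and $\Theta\sigma$ when $\sigma$ has length at most one.

For empty $\sigma$, this follows from Lemma 2(c), since $m(\Phi)=m(\Psi)\cup m(\Theta)$ and $\Phi$ agrees with $\Theta$ outside $m(\Phi)$.

Let $\sigma=\ast Y$. For every state $\Xi$, we have $\min(\Xi\ast Y,Z)=\min(\Xi,Z')$, where $Z'$ is $Z\cap Y$ if this is non-empty and is $Z$ otherwise. So covering is preserved.

Let $\sigma=\triangleright Y$. For every $\Xi$, the states $\Xi\triangleright Y$ and $\Xi\ast Y$ agree outside $m(\Xi)$. Also, $\Phi\ast Y$ and $\Theta\ast Y$ agree outside $m(\Phi)$, and $m(\Theta)\subseteq m(\Phi)\subseteq m(\Phi\sigma)$. Hence $\Phi\sigma$ agrees with $\Theta\sigma$ outside $m(\Phi\sigma)$. Lemma 1 gives $m(\Phi\sigma)\subseteq m(\Psi\sigma)\cup m(\Theta\sigma)$, so Lemma 2(c) applies. $\square$

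### Proof of Theorem 5

In this proof, all continuations are sequences of steps $\ast Y$ and $\triangleright Y$, and $\epsilon$ is the empty one. Put $D(\preccurlyeq,Y)=\min(\preccurlyeq,W)\cup\min(\preccurlyeq,Y)$. Call a pair $(x,y)$ *$Y$-safe* if $x\in Y$ or $y\notin Y$. A transition from $\preccurlyeq$ to $\preccurlyeq'$ is *lawful* for a step with input $Y$ if:

- (L1) the lowest class of $\preccurlyeq'$ is $\min(\preccurlyeq,Y)$ for $\ast Y$, and is $D(\preccurlyeq,Y)$ for $\triangleright Y$;
- (L2) for every $Y$-safe pair $(x,y)$, $x\preccurlyeq y$ implies $x\preccurlyeq'y$, and $x\prec y$ implies $x\prec'y$.

Condition (L1) is the AGM condition, and (L2) is equivalent to $(\mathrm{C1})$–$(\mathrm{C4})$.

For a contraction that satisfies (L1), it is enough to check (L2) when $x,y\notin D(\preccurlyeq,Y)$. To see this, let $(x,y)$ be $Y$-safe with $x\preccurlyeq y$. If $y\in D(\preccurlyeq,Y)$, then $x\sim y$ and $x$ is in that set too. If only $x$ is in it, then $x\prec'y$.

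One TPO *refines* another if it preserves all of the latter's strict comparisons. In that case, each of its minimal sets is included in the corresponding minimal set of the latter, and each of its weak comparisons holds in the latter.

**Step 1: the coarse orders.** For non-empty $\sigma$, let $\sigma^-$ be $\sigma$ without its *first* step. Define TPOs $B_\sigma$ by recursion on length.

- In $B_\epsilon$ and in each $B_{\triangleright Y}$, all worlds are tied.
- $B_{\sigma\ast Y}$ is the lexicographic revision of $B_\sigma$ by $Y$.
- For non-empty $\sigma$, the lowest class of $B_{\sigma\triangleright Y}$ is $D(B_\sigma,Y)$. The other worlds are sorted by $B_{\sigma^-\triangleright Y}$. Ties among them are broken by $B_\sigma$, and remaining ties by putting members of $Y$ first.

We claim that:

- (i) $B_\sigma$ refines $B_{\sigma^-}$ for non-empty $\sigma$;
- (ii) the transition from $B_\sigma$ to $B_{\sigma o}$ is lawful for every step $o$;
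- (iii) every class of $B_{\sigma\ast Y}$, and every class of $B_{\sigma\triangleright Y}$ except the lowest, lies inside a class of $B_\sigma$ and is not split by $Y$.

Claim (iii) is immediate. We prove (i) for $\sigma o$, together with (ii), by induction on the length of $\sigma$. Both are clear when $\sigma=\epsilon$. They are also clear when $o$ is a revision, since lexicographic revision is lawful and preserves refinement.

Let $\sigma\ne\epsilon$ and $o=\triangleright Y$. By induction, $D(B_\sigma,Y)\subseteq D(B_{\sigma^-},Y)$, and the latter is the lowest class of $B_{\sigma^-o}$. So if $x\prec y$ in $B_{\sigma^-o}$, then $y\notin D(B_\sigma,Y)$, and hence $x\prec y$ in $B_{\sigma o}$. This gives (i).

For (ii), condition (L1) holds by definition. Take a $Y$-safe pair outside $D(B_\sigma,Y)$ with $x\preccurlyeq y$ in $B_\sigma$. By induction, $x\preccurlyeq y$ in $B_{\sigma^-}$, and hence in $B_{\sigma^-o}$. So none of the three sorting criteria favours $y$. If $x\prec y$ in $B_\sigma$, then the second criterion favours $x$. This gives (L2).

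**Step 2: the states.** A *state* is a family $\Psi=(\Psi_\sigma)_\sigma$ of TPOs such that each $\Psi_\sigma$ refines $B_\sigma$, and each transition from $\Psi_\sigma$ to $\Psi_{\sigma o}$ is lawful. Its ordering is $\Psi_\epsilon$. For a serial step $o$, define $(\Psi o)_\sigma=\Psi_{o\sigma}$. This is again a state, because $B_{o\sigma}$ refines $B_\sigma$ by (i). By (ii), $B$ is itself a state.

We therefore have an AGM system that satisfies property 2. Lemma 3 gives property 1.

**Step 3: aggregating states.** Given states $\Theta^1,\dots,\Theta^n$, we define sets $M_\sigma$ of *marked* worlds and TPOs $\Phi_\sigma$ by simultaneous recursion.

The order $\Phi_\sigma$ sorts worlds by $B_\sigma$. Within each class of $B_\sigma$, the marked worlds come first and are tied, and the others follow in the order $\Theta^1_\sigma$. The marks are given by

$$M_\epsilon=\bigcup_i m(\Theta^i),\qquad M_{\sigma\ast Y}=M_\sigma,\qquad M_{\sigma\triangleright Y}=M_\sigma\cup D(\Phi_\sigma,Y).$$

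Clearly $\Phi_\sigma$ refines $B_\sigma$. Since $\Theta^1_\sigma$ does so too, $\Phi_\sigma$ and $\Theta^1_\sigma$ agree on $W\setminus M_\sigma$. Consider the following invariant.

> $(J_\sigma)$ Every world in $M_\sigma$ is minimal in its $B_\sigma$-class for some $\Theta^i_\sigma$.

This implies that $\Phi_\sigma$ is covered by the $\Theta^i_\sigma$. Given non-empty $Z$, let $C$ be the lowest class of $B_\sigma$ that meets $Z$. For all the orders concerned, the minimal worlds of $Z$ are those of $Z\cap C$. If $Z\cap C$ contains marked worlds, these form $\min(\Phi_\sigma,Z)$, and $(J_\sigma)$ applies to them. Otherwise $\min(\Phi_\sigma,Z)=\min(\Theta^1_\sigma,Z)$.

Now $(J_\epsilon)$ holds by definition. Assuming $(J_\sigma)$, we show that $(J_{\sigma o})$ holds and that the transition from $\Phi_\sigma$ to $\Phi_{\sigma o}$ is lawful.

*Case $o=\ast Y$.* By (iii), each class of $B_{\sigma o}$ is a subset of an old class, and on it the marks and the orders of all the $\Theta^i$ are unchanged. So $(J_{\sigma o})$ holds. For the same reason, $\Phi_{\sigma o}$ is the lexicographic revision of $\Phi_\sigma$, and the transition is lawful.

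*Case $o=\triangleright Y$.* Put $D=D(\Phi_\sigma,Y)$ and $E=D(B_\sigma,Y)$. Then $D\subseteq E$, and $E$ is the lowest class of $B_{\sigma o}$. A marked world is $\Phi_\sigma$-minimal in its $B_\sigma$-class, so $M_\sigma\cap E\subseteq D$. Hence $M_{\sigma o}\cap E=D$, which gives (L1).

Since $\Phi_\sigma$ is covered, each member of $D$ lies in some $D(\Theta^i_\sigma,Y)$, which is the lowest class of $\Theta^i_{\sigma o}$. This gives $(J_{\sigma o})$ on $E$. On every other class of $B_{\sigma o}$, the marks are unchanged and, by (iii), so are the orders of the $\Theta^i$. So $(J_{\sigma o})$ holds there too, and $\Phi_{\sigma o}$ agrees with $\Phi_\sigma$ on each such class.

For (L2), take a $Y$-safe pair outside $D$ with $x\preccurlyeq y$ in $\Phi_\sigma$. Then $x\preccurlyeq y$ in $B_\sigma$, and so in $B_{\sigma o}$ by (ii). There are three possibilities.

- If $x\prec y$ in $B_{\sigma o}$, then $x\prec y$ in $\Phi_{\sigma o}$.
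- If $x$ and $y$ share a class other than $E$, their comparison is unchanged.
- If both lie in $E$, they are unmarked before and after the step. So $\Phi$ compares them as $\Theta^1$ does at both times, and (L2) is inherited from $\Theta^1$.

It follows that $\Phi=(\Phi_\sigma)_\sigma$ is a state, and that $\Phi_\sigma$ is covered by the $\Theta^i_\sigma$ for every $\sigma$.

**Step 4: parallel contraction.** Enumerate $S=\{A_1,\dots,A_n\}$ according to a fixed ordering of $L$. For $n=1$, put $\Psi\oslash S=\Psi\div A_1$. For $n\ge2$, let $\Psi\oslash S$ be the state $\Phi$ built from $\Theta^i=\Psi\div A_i$.

Since $B_\epsilon$ has a single class, $\Phi_\epsilon$ puts $\bigcup_i m(\Theta^i)$ first and then follows $\Theta^1_\epsilon$. This is the TeamQueue aggregator that selects every input at the first stage and only the first input thereafter. So property 3 holds. Property 4 follows from the covering proved in Step 3, with $Z=W$. $\square$

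### Proof of Corollary 2

We use induction on the number of contractions by non-singleton sets in $\sigma$. If there are none, the claim is trivial. Otherwise consider the last one, with input $S$. For $A\in S$, let $\sigma_A$ result from replacing it with $\div A$. Every resolution of $\sigma_A$ is a resolution of $\sigma$, so by induction the given sentence is in each $[\Psi\sigma_A]$. The steps after the chosen contraction are serial. So property 4 of Theorem 5 puts the sentence in $[\Psi\sigma]$. $\square$

### Proof of Proposition 1

**(a)** Suppose that states are determined by their TPOs. For distinct worlds $c,d$ and any state $\Theta$, the states $\Theta\triangleright\{\{c\},\{d\}\}$ and $\Theta\triangleright\{c\}\triangleright\{d\}$ both have lowest class $m(\Theta)\cup\{c,d\}$. Both agree with $\Theta$ elsewhere, by $(\mathrm{C2})$ and the preservation of unanimous comparisons. So they are the same state.

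Take a state whose belief set has one model, and let $\Gamma$ consist of 20 of its beliefs, each false at a different single world. This set is separable, as in the proof of Corollary 1. Repeat the proof of Theorem 1, replacing $\oslash R$ by successive serial contractions by $\bigwedge P_1,\dots,\bigwedge P_4$. The lost sets have the same form as before, and $N_i$ is still independent of $p_i$.

By the previous paragraph, $\oslash T$ can be replaced by two serial contractions in any state. So both final appeals to unanimity concern serial continuations, and the contradiction stands.

**(b)** Suppose that $\oplus$ is impartial. Take distinct worlds $z$ and $w_j,a_j,b_j,x_j,y_j$ for $j=1,2$. Put $K=\{w_1,w_2\}$, $U=\{a_1,a_2\}$ and $V=\{b_1,b_2\}$. By Lemma 3, some state $\Psi$ has three classes, of which $K$ is the lowest and $U\cup V$ the highest. The state $\Xi=\Psi\triangleright\{U,V\}\ast\{z\}$ then also has three classes: $\{z\}$, then $K\cup U\cup V$, then the rest.

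We first find a state $\Lambda$ and distinct worlds $c_1,c_2,v_1,v_2\notin K$ such that:

- the second class of $\Lambda$ includes $K\cup\{c_1,c_2\}$;
- $v_1$ and $v_2$ are tied in a higher class;
- $v_j\prec w_1$ in $\Lambda_j:=\Lambda\triangleright\{c_j,v_j\}$, for $j=1,2$.

If $y_j\prec w_1$ in $\Xi\triangleright\{b_j,y_j\}$ for both $j$, take $\Lambda=\Xi$, $c_j=b_j$ and $v_j=y_j$.

Otherwise, for some $k$, we have $w_1\preccurlyeq y_k$ in $\Lambda:=\Xi\triangleright\{b_k,y_k\}$. Take $c_j=a_j$ and $v_j=x_j$. The first two conditions follow from this comparison and $(\mathrm{C2})$. For the third, let $\sigma=\ast\{z\}\triangleright\{b_k,y_k\}\triangleright\{a_j,x_j\}$. The state $\Lambda_j$ is covered by $(\Psi\triangleright U)\sigma$ and $(\Psi\triangleright V)\sigma$. The lowest class of the first contains $y_k$, that of the second contains $x_j$, and neither contains $w_1$. As $w_1\preccurlyeq y_k$ in $\Lambda_j$, Lemma 2(b) gives $x_j\prec w_1$ there.

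In either case, $\Lambda_j$ has lowest class $m(\Lambda)\cup\{c_j\}$, followed by $\{v_j\}$, followed by the remaining worlds in the order of $\Lambda$. So the permutation that swaps $c_1$ with $c_2$ and $v_1$ with $v_2$ exchanges the orderings of $\Lambda_1$ and $\Lambda_2$. By impartiality, it fixes the ordering of

$$\Omega=\Lambda\triangleright\{\{c_1,v_1\},\{c_2,v_2\}\}.$$

For each $w\in K$, covering on $\{v_1,v_2,w\}$ puts some $v_j$ strictly below $w$ in $\Omega$. By symmetry, both are strictly below $w$.

Finally, let $G_j=\{c_j,v_j,w_j\}$ and $\tau=\triangleright G_1\triangleright G_2$. Neither $G_j$ is split by a step of $\tau$. On $\{v_1,v_2,w_1,w_2\}$, the minimal set of $\Lambda_1\tau$ is $\{w_2\}$ and that of $\Lambda_2\tau$ is $\{w_1\}$. But $v_j\prec w_j$ in $\Omega\tau$ for both $j$. So $\Omega\tau$ is not covered by $\Lambda_1\tau$ and $\Lambda_2\tau$. By Lemma 1, this contradicts unanimity for serial continuations. $\square$
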